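# Utilizing IC3 for Markov Chains: Exponential Lower Bounds for Black-Box Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIC3 adapts IC3 to probabilistic models. Could one instead encode the model as a transition system and run IC3 unchanged? We study black-box encodings, which evaluate the commands of a model but do not inspect their code. For every fixed threshold in (0,1), no such encoding of subexponential size lets us translate quantitative invariants into Boolean ones that evaluate subexponentially many commands. This holds already for acyclic Markov chains. For invariants given by templates, we construct an essentially optimal encoding, whose cost is a pathwidth parameter of counterexamples.

## 1 Introduction

*IC3 and PrIC3.* IC3 [4] proves a transition system (TS) safe by finding an inductive invariant. It can only be fast if a small invariant exists. PrIC3, due to Batz et al. [2], follows the same plan for Markov decision processes (MDPs). Its invariants are *frames*, which map states to probabilities and certify that the bad states are reached with probability at most $\lambda$.

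*Utilizing IC3.* Batz et al. distinguish adapting IC3 from merely utilizing it, and they choose to adapt. The price is high: they need an oracle, a new kind of counterexample, and new forms of generalization. Was the choice forced? An encoding into TSs that preserved invariants would hand the whole problem to existing model checkers.

*Results.* We consider encodings that access the model as a black box. Their size counts state bits and evaluations of the model per step. Our lower bounds are unconditional, and they hold even if the encoding only has to report models that fail *with probability one*.

1. **Invariants cannot be translated** (Thm. 3). Fix $\lambda\in(0,1)$. For acyclic Markov chains with $\nu$ state bits, no encoding of size $2^{o(\nu)}$ admits a translation of frames into Boolean invariants that evaluate the model $2^{o(\nu)}$ times. The dependence on the frame is unrestricted, and frames with $\nu$-bit values suffice.
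2. **Small invariants need not exist** (Thm. 4). For every encoding of size $2^{o(\nu)}$, some cyclic chain has a short frame while its TS has no subexponential invariant. Here the frame uses exponentiation and an oracle predicate. Invariants may call this predicate, but the encoding sees only the chain.
3. **For templates, one encoding is optimal** (Thms. 1 and 2). Suppose the invariant reads the frame at $q$ states chosen by the TS, which may now be infinite. At bounded out-degree, the least $q$ is, up to a constant factor, the *width* of counterexamples. It is constant for one counter with fixed control and increments. It can be exponential in $\nu$ for two counters. For acyclic MDPs with a fixed gap above the threshold, its worst case is $\tilde\Theta(\sqrt{|S|})$.

**Challenge 1 (Complexity does not separate).** For symbolic MDPs, EXPTIME-hardness speaks against an efficient encoding. For symbolic Markov chains, reachability is PSPACE-complete [14], just as for TSs, so an efficient encoding exists. If PSPACE ⊆ P/poly, it even has small invariants. This is why we work in a black-box model. △

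**Challenge 2 (Encodings may recompute).** A TS can forget a state and revisit it, and it can store arbitrary numbers. Lower bounds on subsystems therefore say nothing. We need counterexamples that may copy states. △

**Challenge 3 (Encodings may lose mass).** Pebbling lower bounds use that *every* path has to be accounted for. Our encodings may discard almost all paths. We replace the usual arguments by a symmetry between random runs and by an adversary that keeps track of hitting probabilities. △

*Structure of this paper.* Sect. 2 fixes the model (Chall. 1). Sect. 3 presents the optimal encoding for templates (Chall. 2), and Sect. 4 bounds its cost (Chall. 3). Sects. 5 and 6 prove the first two results.

**Related Work.**

*Probabilistic invariants.* Successors of PrIC3 [3,13] also reason about quantitative frames directly. Standard IC3 serves as a qualitative subroutine in [17], and [19] reduces probabilistic proofs to non-probabilistic ones by union bounds. We know of no earlier lower bound for such reductions. Feldman et al. [7] prove black-box lower bounds on *finding* Boolean invariants, whereas ours concern their existence.

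*Counterexamples and width.* Single paths do not refute probability bounds [10]. Our optimal encoding checks a Farkas certificate [8] piece by piece. Witnessing subsystems of tree-like models are studied in [12]. Thm. 1 is a quantitative relative of Dalmau's correspondence between linear Datalog and obstructions of bounded pathwidth [6]. Its negative masses play the role of white pebbles [5].

*Communication and query complexity.* Sect. 5 follows the method of Raz and McKenzie [18], with the simulation argument of Lovett et al. [16] carried out over a large alphabet. The search problem and its adversary (Lem. 2) are our addition. Hidden paths are standard in lower bounds for local search [1,15], and Sect. 6 ends with a compression argument in the style of [9].

## 2 Problem Statement

An MDP $\mathfrak M=(S,s_I,\mathrm{Act},P)$ is finite and comes with a set $B$ of absorbing bad states. Its Bellman operator acts on frames $F\in[0,1]^S$ by

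$$\Phi(F)[s]=1\ \text{ if } s\in B,\qquad \Phi(F)[s]=\max_{a\in \mathrm{Act}(s)}\sum_{s'}P(s,a,s')\,F[s']\ \text{ otherwise.}$$

A frame is a *$\lambda$-invariant* if $F[s_I]\le\lambda$ and $\Phi(F)\le F$. One exists iff $\Pr^{\max}(s_I\models\lozenge B)\le\lambda$.

The *row* of a state says whether it is bad and lists its outgoing distributions. A *sink* is an absorbing state that is not bad. The *restriction* $\mathfrak M|U$ turns every state outside $U$ into a sink, which amounts to adding a guard to the program. We write $\Delta$ for the largest number of successors of a state, over all its actions together. Acyclicity ignores the loops at absorbing states. A *coin chain* is a Markov chain on $\{0,1\}^\nu$ in which every non-absorbing state flips a fair coin between two, possibly equal, successors.

**Definition 1 (Encodings).** Let $\mathcal M$ be a family of MDPs with common $S$ and $s_I$. An *encoding* $\mathfrak T$ consists of a set of configurations, an initial configuration, a set of error configurations, and a transition relation for each $\mathfrak M\in\mathcal M$. We denote the resulting TS by $\mathfrak T_{\mathfrak M}$. The encoding

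- is *$q$-local* if every transition of every $\mathfrak T_{\mathfrak M}$ has a *support*: a set of at most $q$ states such that the transition is present for all members of $\mathcal M$ that agree with $\mathfrak M$ on the rows of these states;
- has *$w$ bits* if there are at most $2^w$ configurations;
- *refutes* $\mathfrak M$ if $\mathfrak T_{\mathfrak M}$ can reach an error;
- is *weakly sound* if it refutes every $\mathfrak M\in\mathcal M$ with $\Pr^{\max}(s_I\models\lozenge B)=1$. △

A transition circuit with free inputs and $q$ gates that evaluate rows is $q$-local. An encoding that is sound for some threshold below one is weakly sound. An *inductive invariant* of a TS is a set of configurations that contains the initial one, contains no error, and is closed under transitions.

**Definition 2 (Translations and templates).** A *$q$-translation* assigns to each frame $F$ and configuration $c$ a decision tree that queries at most $q$ rows. Whenever $F$ is a $\lambda$-invariant of $\mathfrak M\in\mathcal M$, the configurations whose trees accept $\mathfrak M$ must form an inductive invariant of $\mathfrak T_{\mathfrak M}$.

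It is a *$q$-template* if each $c$ has a set $L(c)$ of at most $q$ states such that acceptance depends only on the rows and frame values on $L(c)$. △

A translation may quantify over all entries of $F$, sum them, or be uncomputable. Its access to rows must be limited, since otherwise it could ignore $F$ and return the reachable set.

> Given $\lambda$, is there a weakly sound encoding with small $w$ and $q$ whose TSs inherit the $\lambda$-invariants of the models they encode?

**Recovery Statement 1.** *For $\lambda=0$ the answer is yes. The underlying graph, with a step from bad states to an error, is a 1-local encoding with the 1-template $F[s]=0$.*

**Example 1.** Let $N=2^n$. The *register* $\mathrm{Reg}_n$ has the initial state $(0,0)$ and states $(t,x)$ for $1\le t\le N$ and $0\le x<N$. We call $t$ the *level*. Below level $N$, the chain flips a coin $b\in\{0,1\}$ and moves to $(t+1,\,2x+b \bmod N)$. Level $N$ is bad. The *counter* $\mathrm{Count}_N$ is defined likewise, with $0\le x\le t$ and the update $x+b$. Both chains fail with probability one. △

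## 3 The Universal Encoding

**Definition 3 (Counterexamples and width).** An *unfolding* of $\mathfrak M$ is a finite Markov chain whose nodes are labeled by states, with a root labeled $s_I$. Each node is either a leaf, where runs stop, or *expanded*. An expanded node has a label $s\notin B$ and an action $a$. For every $a$-successor $s'$ of $s$, it moves with probability $P(s,a,s')$ to one child labeled $s'$. Shared children and cycles are allowed.

An unfolding is a *$\lambda$-counterexample* if it reaches a bad leaf with probability greater than $\lambda$. It has *width* at most $k$ if there is a sequence of *bags*, each of at most $k$ nodes, such that:

- the bags containing any given node form a nonempty interval;
- every expanded node lies in some bag together with all its children. △

### 3.1 Moving Signed Mass

The encoding $\mathfrak U_k$ has configurations $(\mu,\beta)$, where $\beta\in\mathbb R$ and $\mu\in\mathbb R^S$ has at most $k+1$ nonzero entries. It starts in $(e_{s_I},0)$, where $e_s$ is the unit vector of $s$. A step picks a state $s$ and an amount $y\ge0$, and does one of the following:

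- **push**, if $s\notin B$: add $y\,(P(s,a,\cdot)-e_s)$ to $\mu$, for some $a\in\mathrm{Act}(s)$;
- **collect**, if $s\in B$: subtract $y\,e_s$ from $\mu$ and add $y$ to $\beta$;
- **drop**: subtract $y\,e_s$ from $\mu$.

The errors are the configurations with $\mu=0$ and $\beta>\lambda$. Entries of $\mu$ may be negative, so a state can pass on mass that will only arrive later.

**Theorem 1 (Universality).**

*(a) $\mathfrak U_k$ is 1-local and has a $(k+1)$-template. It refutes every MDP that has a $\lambda$-counterexample of width at most $k$.*

*(b) Let $\mathcal M$ be closed under restriction, and let $\mathfrak T$ be a $q$-local encoding of $\mathcal M$ with a $q$-template. Then every $\mathfrak M$ refuted by $\mathfrak T$ has a $\lambda$-counterexample of width at most $3q(\Delta+1)+1$.*

*Proof of (a).* Each step reads one row. The template is

$$\beta+\sum_s\mu(s)\,F[s]\ \le\ \lambda .$$

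Let $F$ be a $\lambda$-invariant. The inequality holds initially and fails at errors. No step increases its left-hand side, because $\Phi(F)\le F$ and $F\ge0$.

Now take a counterexample of width at most $k$. Turn all nodes that cannot reach a bad leaf into leaves. The expected number $y_v$ of visits to each node $v$ is then finite. Assign each node to a bag that contains it and its children, and go through the bags in order. For each node $v$, perform one step with amount $y_v$: push if $v$ is expanded, collect if it is a bad leaf, and drop otherwise.

Track the mass per node; $\mu$ is obtained by summing over equal labels. The mass of $v$ changes only at bags containing $v$. It ends at zero, since $v$ receives $y_v$ in total, counting the initial unit at the root. So only the root and the current bag ever carry mass. At the end, $\mu=0$ and $\beta$ is the probability of reaching a bad leaf. ∎

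### 3.2 Extracting a Counterexample

*Proof of (b).* Let $c_0\to\dots\to c_m$ be an error path of $\mathfrak T_{\mathfrak M}$, and let $Y_j$ be a support of step $j$. We have $m\ge1$, because the zero frame is a $\lambda$-invariant of $\mathfrak M|\emptyset$. Put

$$U_j=L(c_{j-1})\cup Y_j\cup L(c_j),\qquad D_j=\{s_I\}\cup U_j\cup\mathrm{Succs}(U_j).$$

Then $|D_j|\le3q(\Delta+1)+1$.

We build an MDP $\mathfrak N$. It has one node for each state $s$ and each maximal interval of indices $j$ with $s\in D_j$. Write $s@j$ for the node of $s$ whose interval contains $j$. The root is the only node of $s_I$, and nodes of bad states are bad. For each $j$, each $s\in U_j\setminus B$ and each action $a$ of $s$, give $s@j$ an action that moves to $s'@j$ with probability $P(s,a,s')$. All remaining nodes are sinks. Let $G$ be the frame of maximal reachability probabilities of $\mathfrak N$.

Suppose that $G$ is at most $\lambda$ at the root. Define $F_j[s]=G[s@j]$ for $s\in D_j$ and $F_j[s]=0$ elsewhere. Then $F_j$ is a $\lambda$-invariant of $\mathfrak M|U_j$. The template thus yields an inductive invariant $I_j$ of $\mathfrak T_{\mathfrak M|U_j}$.

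This TS contains step $j$, so $c_{j-1}\in I_j$ implies $c_j\in I_j$. The instances $j$ and $j+1$ have the same rows and frame values on $L(c_j)$, so $c_j\in I_j$ implies $c_j\in I_{j+1}$. From $c_0\in I_1$ we obtain $c_m\in I_m$, although $c_m$ is an error.

Hence $G$ exceeds $\lambda$ at the root. An optimal memoryless deterministic scheduler turns $\mathfrak N$ into a $\lambda$-counterexample with bags $\{s@j\mid s\in D_j\}$. ∎

**Recovery Statement 2.** *For $\lambda=0$, a path to $B$, with its side branches as leaves, is a counterexample of width at most $\Delta+1$.*

**Example 2.** Let an MDP have $r$ control states and one counter that changes by at most $d$ per step. If it is unsafe, an optimal scheduler makes it a counterexample. Sliding a window over the counter values gives width at most $r(2d+1)$, whatever the counter range. So $\mathfrak U_{r(2d+1)}$ refutes exactly the unsafe instances, using constantly many variables. This covers the Chain and Double Chain benchmarks of [2]. △

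## 4 The Width of Counterexamples

Consider a Markov chain in which every step from a non-bad state increases the level by one. Let $p_\tau$ be the largest probability of moving from a given state to a given state $\tau$ levels higher, and put $\Gamma_\ell=p_0+\dots+p_\ell$. The next lemma shows that runs in a narrow unfolding stop early.

**Lemma 1.** *In an unfolding of width $k$, a run from any node makes $\ell$ steps with probability at most $6k\Gamma_\ell/\ell$.*

*Proof.* For each node $v$, fix the index $\mathrm{pos}(v)$ of a bag containing it. Sample a run $v_0,\dots,v_R$, stopped at a leaf or after $\ell$ steps. Let $D$ be the bag with index $\mathrm{pos}(v_R)$. From each $v_i$, sample two further independent runs, stopped at a leaf or after $\ell-i$ steps. Let $Z$ count the indices $i\le R$ for which one of these two side runs meets $D$.

*Lower bound on $Z$.* Given $v_0,\dots,v_i$, the endpoints of the main run and of the two side runs from $v_i$ are independent and identically distributed. With probability at least $1/3$, the position of $v_R$ therefore lies weakly between the other two positions. Consecutive nodes of a run share a bag, and both side runs start in $v_i$. The bags that they meet thus form an interval, which in this case includes $D$. Summing over $i$ gives $\mathbb E[Z]\ge\mathbb E[R]/3$.

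*Upper bound on $Z$.* Condition on the whole main run, which fixes $D$. A side run from $v_i$ visits a given node of $D$ with probability at most $p_\tau$, where $\tau$ is their difference in level. It cannot visit that node unless $0\le\tau\le\ell$. Different $i$ give different $\tau$. Hence $\mathbb E[Z]\le2k\Gamma_\ell$.

So $\mathbb E[R]\le6k\Gamma_\ell$, and Markov's inequality applies. ∎

**Theorem 2.** *Let $0<\lambda<1$ and $\Lambda=\log_2(2/\lambda)$.*

*(a) Every $\lambda$-counterexample of $\mathrm{Reg}_n$ has width greater than $N/(36\Lambda)$. Every $\lambda$-counterexample of $\mathrm{Count}_N$ has width greater than $\sqrt{N/\Lambda}/36$.*

*(b) Let $0<\varepsilon<1$. Every acyclic MDP with $(1-\varepsilon)\Pr^{\max}(s_I\models\lozenge B)>\lambda$ has a $\lambda$-counterexample of width $O\big(\Delta\sqrt{|S|\ln(4|S|/\varepsilon)}\big)$.*

*Proof of (a).* Let the width be $k$. For the register, $p_\tau\le2^{-\min(\tau,n)}$, so $\Gamma_\ell\le3$ for $\ell\le N$. We choose $\ell=36k$. For the counter, $p_\tau\le(\tau+1)^{-1/2}$, so $\Gamma_\ell\le3\sqrt\ell$. We choose $\ell=(36k)^2$.

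In both cases we must show $\ell>N/\Lambda$. This is clear if $\ell>N$. Otherwise, by Lem. 1, each block of $\ell$ steps is survived with probability at most $1/2$. Reaching $B$ takes $N$ steps, so $\lambda<2^{-\lfloor N/\ell\rfloor}$. This gives $N/\ell<\Lambda$. ∎

Part (b) is proved in App. A.1. As $\mathrm{Reg}_n$ has $N^2+1$ states, Thms. 1 and 2 yield:

**Corollary 1.** *Fix $\Delta\ge2$ and $0<\lambda<\lambda'<1$. Consider encodings of the acyclic MDPs on $S$ with out-degree at most $\Delta$ that refute every member whose maximal reachability probability is at least $\lambda'$. The least $q$ for which such an encoding is $q$-local and has a $q$-template for threshold $\lambda$ lies between $\Omega(\sqrt{|S|})$ and $O(\sqrt{|S|\log|S|})$.*

The lower bound uses only the restrictions of one known chain, so a single opaque guard suffices. It allows unlimited memory and error paths of any length.

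## 5 Arbitrary Translations

Templates read the frame at few places. We now remove this limit and consider finite TSs, the setting of standard IC3.

**Theorem 3.** *Fix $0<\lambda<1$, and let $\nu$ be large. Let $\mathfrak T$ be a weakly sound, $q$-local, $w$-bit encoding of the acyclic coin chains on $\{0,1\}^\nu$. Suppose that $\mathfrak T$ has a $q$-translation for the frames whose values are multiples of $2^{-\nu}$. Then $w+q\ge2^{\nu/25}$.*

We show that a translation would expose false frames with little communication, and that this is impossible.

### 5.1 Defending a False Frame

Let $n$ be even and large, $Q=\sqrt N$, and $\Sigma=\{0,\frac1N,\dots,1\}$. Let $S^\circ$ consist of the levels $1,\dots,N-1$ of $\mathrm{Reg}_n$. A *candidate* is a map $z\colon S^\circ\to\Sigma$, extended by $z(s_I)=Q/N$ and by $z=1$ on level $N$. A *violation* is a state below level $N$ at which $z$ is smaller than its average over the two successors. Every candidate has a violation, since the chain fails with probability one.

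**Lemma 2.** *An adversary can answer any $Q$ adaptive queries to $z$ so that some candidate agrees with all answers and has no violation at $s_I$ or at a queried state.*

*Proof.* For a set $Z$ of at most $Q$ states, define

$$H_Z(s)=\min\Big(1,\ \frac{Q-|Z|}{N}+\sum_{u\in Z}\Pr(s\models\lozenge u)\Big).$$

The probability of visiting a state $\tau$ levels higher is $0$ or $2^{-\tau}$ for $\tau<n$, and exactly $1/N$ for $\tau\ge n$. So $H_Z$ takes values in $\Sigma$. It equals one on $Z$, and it is nowhere smaller than its average over successors.

The adversary keeps a set $Z$, a frontier $f$, and committed values on all levels up to $f$. It maintains that there is no violation below level $f$ and that $z=H_Z$ on level $f$. Initially $f=0$ and $Z=\emptyset$. A query at level $t$ is handled as follows.

- If $t\le f$, return the committed value.
- If $f<t\le f+n$, commit the next $n$ levels to $H_Z$, increase $f$ by $n$, and return the committed value.
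- If $t>f+n$, return $1$ and add the state to $Z$. This leaves $H_Z$ unchanged on level $f$, since a new state adds $1/N$ to the sum and removes $1/N$ from the first term.

Finally, complete $z$ by $H_Z$ up to level $N-1$. This agrees with all answers, and violations can only lie on level $N-1$. Throughout, $f+n\le(Q+1)n<N-1$. So every queried state on level $N-1$ has value one and is not a violation. ∎

Next we split the candidate between two players. Let $m=4N^4$. Alice holds a table $y\colon S^\circ\times[m]\to\Sigma$. Bob holds pointers $\alpha\in[m]^{S^\circ}$. Together they define the candidate $z(s)=y(s,\alpha_s)$.

**Lemma 3.** *For large even $n$, every deterministic protocol whose transcript always names a violation of $z$ communicates at least $Q$ bits in the worst case.*

The proof, in App. A.2, plays the protocol against the adversary of Lem. 2.

### 5.2 From Translations to Protocols

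*Proof of Thm. 3.* Let $n$ be the largest even number with $6n+3\le\nu$. As states we use $s_I$, level $N$, and $S^\circ\times[m]$, padded with sinks.

Bob forms a chain $\mathfrak M_\alpha$. It is the copy of $\mathrm{Reg}_n$ in which each $s\in S^\circ$ is renamed to $(s,\alpha_s)$; all other states are sinks. By weak soundness, he can pick an error path $c_0\to\dots\to c_h$ of $\mathfrak T_{\mathfrak M_\alpha}$ with $h<2^w$.

Alice forms the frame $F$ that equals $y$ on $S^\circ\times[m]$, equals $Q/N\le\lambda$ at $s_I$, and equals one elsewhere. She thus knows the decision trees that the translation assigns to $F$. Let $I$ be the set of configurations whose trees accept $\mathfrak M_\alpha$.

The players can test $c_j\in I$ with $O(w+qn)$ bits: Bob sends $c_j$, and Alice asks him for the rows that her tree needs. They first test $c_0$ and $c_h$. If $c_0\in I$ and $c_h\notin I$, then at most $w$ bisection steps find a $j$ with $c_{j-1}\in I$ and $c_j\notin I$. In that case Bob also sends a support of step $j$ with its rows.

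Let $U$ be the set of states whose rows were sent. On $\mathfrak M_\alpha|U$, all tests have the same outcome, and step $j$, if there is one, is still present. So the translation does not yield an inductive invariant for $\mathfrak M_\alpha|U$. Consequently, $F$ is not a $\lambda$-invariant of this chain.

Sinks and bad states satisfy $\Phi(F)\le F$. Hence the inequality fails at a coin-flipping state in $U$, and this state is the copy of a violation of $z$. Alice knows its row and announces it.

The protocol uses $O((w+1)(w+qn+n))$ bits. By Lem. 3, this is at least $2^{n/2}=\Omega(2^{\nu/12})$. The claim follows. ∎

## 6 Arbitrary Small Invariants

IC3 does not need a translation. Any small invariant would do, even one tailored to the instance. We now rule these out too, at the cost of cyclic chains and frames with exponentiation. Exponentiation is natural here: the exact frame of the Chain benchmark in [2] is $1-p^{N-c}$.

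**Theorem 4.** *Let $\nu$ be large, and let $\mathfrak T$ be a weakly sound, $q$-local, $w$-bit encoding of the coin chains on $\{0,1\}^\nu$ with $w,q\le2^{\nu/7}$. Then there are a predicate $\mathrm{Path}$ on states and a coin chain $\mathfrak M$ such that:*

*(a) The rows of $\mathfrak M$ and a $2^{-\Omega(\nu)}$-invariant of $\mathfrak M$ are given by expressions of size $O(\nu)$ that use arithmetic, case distinctions, exponentiation, and one call of $\mathrm{Path}$.*

*(b) No circuit with $\mathrm{Path}$ gates and at most $2^{\nu/7}$ wires defines an inductive invariant of $\mathfrak T_{\mathfrak M}$.*

In particular, IC3 cannot prove $\mathfrak T_{\mathfrak M}$ safe in subexponential time, however it generalizes.

*Proof.* Let $n=\lfloor(\nu-2)/3\rfloor$, $N=2^n$ and $L=N+2n$.

*The chains.* There are stages $k=1,\dots,N$. Stage $k$ has a copy of $\mathrm{Reg}_n$ with states $(k,t,x)$, none of them bad. It also has lottery states $(k,j)$ for $0\le j\le L$. State $(k,L)$ is bad, and for $j<L$ a coin leads from $(k,j)$ to $(k,j+1)$ or back to $(k,0,0)$. The initial state is $(1,0,0)$.

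Let $H$ be a set of states on level $N$, at most one per stage, called *exits*. In the chain $\mathfrak M_H$, an exit of stage $k$ leads to $(k+1,0,0)$, or to a sink if $k=N$. Every other state $(k,N,x)$ leads to $(k,0)$. If some stage has no exit, then $B$ is reachable from every reachable state, so $\mathfrak M_H$ fails with probability one.

Let $\gamma=(\gamma_1,\dots,\gamma_N)$ consist of bit strings of length $N$. Let $\mathrm{Path}(k,t,x)$ hold iff the register contains $x$ after reading the first $t$ bits of $\gamma_k$. Let $H(\gamma)$ be the set of endpoints of these $N$ paths. We take $\mathfrak M=\mathfrak M_{H(\gamma)}$ for a suitable $\gamma$.

*Part (a).* Put $b_k=(N+1-k)/N^2$. Define $F=0$ on sinks and

$$F[k,t,x]=b_k+2^{-L}-2^{t-L}\cdot\mathrm{Path}(k,t,x),\qquad F[k,j]=b_k+(1-b_k)\,2^{j-L}.$$

Then $F[k,0,0]=b_k$ and $F[s_I]=1/N$. We check $\Phi(F)\le F$.

- At lottery states, equality holds.
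- A path state below level $N$ has exactly one successor on the path, so equality holds again.
- At an exit, $F$ equals $b_{k+1}+2^{-L}$, and the successor has value $b_{k+1}$.
- At any other register state, $F$ equals $b_k+2^{-L}$, which bounds the values of all successors.

*Part (b).* Let $g=2^{\nu/7}$, and suppose that every $\gamma$ has an invariant with at most $g$ wires. There are $2^{O(g\nu)}$ such circuits. So one circuit $C$ works for a fraction $2^{-O(g\nu)}$ of all $\gamma$.

For these $\gamma$, the following algorithm finds all exits by querying $\mathrm{Path}$. Start with $H=\emptyset$. While $|H|<N$, pick a shortest error path of $\mathfrak T_{\mathfrak M_H}$. The circuit $C$ accepts its first configuration and rejects its last. Bisection finds a step that leaves the invariant, so this step is absent from $\mathfrak T_{\mathfrak M_{H(\gamma)}}$. Its support must contain an exit in $H(\gamma)\setminus H$. Query the support to find this exit, and add it to $H$.

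The algorithm makes at most $NK$ queries, where $K=\lceil wg+q\rceil\le N/(22n)$. In each stage, it makes a successful query on level $N$. We show that few $\gamma$ allow this.

Follow a run and reveal $\gamma$ gradually, keeping a frontier $f_k$ for each stage, initially $0$. A query $(k,t,x)$ with $t\le f_k$ is answered from revealed bits. If $f_k<t\le f_k+n$, we reveal up to $n$ further bits and advance $f_k$ accordingly. If $t>f_k+n$, we call the query a *guess*. After a correct guess, we reveal the rest of $\gamma_k$ and set $f_k=N$.

A stage without a correct guess needs at least $N/n$ queries. There are thus at most $nK\le N/2$ such stages, and the number $j$ of correct guesses is at least $N/2$.

A correct guess specifies $n$ bits that were not yet revealed. So $\gamma$ is determined by the positions of the correct guesses among all queries, together with $N^2-jn$ further bits, listed in the order in which they are revealed. The fraction of such $\gamma$ is at most

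$$\sum_{j\ge N/2}\binom{NK}{j}2^{-jn}\ \le\ \sum_{j\ge N/2}\Big(\frac{2eK}{N}\Big)^j\ \le\ \sum_{j\ge N/2}4^{-j}\ \le\ 2^{1-N}.$$

Since $g\nu=o(N)$, this contradicts the choice of $C$. ∎

## 7 Conclusion

For threshold zero, IC3 applies to probabilistic models directly. For any fixed threshold in $(0,1)$, black-box encodings of subexponential size lose inductive invariants, in the two senses of Thms. 3 and 4. For templates, the width of counterexamples determines when IC3 can be utilized.

Two cases remain open. Our bounds do not cover encodings that inspect the source code. We also do not know whether Thm. 4 holds for frames with polynomially many bits of fixed-point precision, as Thm. 3 does.

## A Omitted Proofs

### A.1 Proof of Theorem 2(b)

Fix an optimal memoryless deterministic scheduler, and let $p$ be its probability of reaching $B$. Put $d=\lceil\sqrt{|S|\ln(4|S|/\varepsilon)}\rceil$. If $d\ge|S|$, the induced chain fits into one bag.

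Otherwise, make each state a *checkpoint* independently with probability $d/|S|$. A fixed run to $B$ consists of at most $|S|$ distinct states. It contains $d$ consecutive non-checkpoints with probability at most $|S|e^{-d^2/|S|}\le\varepsilon/4$. By Markov's inequality, some choice has at most $2d$ checkpoints and gives such runs a total probability of at most $\varepsilon p$. Add $s_I$ to the checkpoints.

The nodes of our unfolding are the paths that consist of one checkpoint followed by at most $d$ non-checkpoints. A node is labeled by its last state. It is a leaf if that state is absorbing or if the path has $d$ non-checkpoints. Otherwise, its child for a successor $s'$ is the one-state path $s'$ if $s'$ is a checkpoint, and the extended path if not. A bad leaf is reached with probability at least $(1-\varepsilon)p>\lambda$.

Under the prefix order, the nodes form one tree per checkpoint. Traverse these trees in preorder. The bag at node $v$ holds all checkpoints and the children of all prefixes of $v$, including $v$ itself. Subtrees are contiguous in preorder, so the interval condition holds. Each bag has at most $2d+1+d\Delta$ nodes. ∎

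### A.2 Proof of Lemma 3

We use Janson's inequality [11, Thm. 2.18(ii)]. Let $A_1,\dots,A_M$ be nonempty subsets of a finite set, and let $R$ contain each element independently with probability $p$. Put $E=\sum_ip^{|A_i|}$ and $D=\sum p^{|A_i\cup A_j|}$, where the second sum ranges over all ordered pairs with $A_i\cap A_j\ne\emptyset$, including $i=j$. Then $R$ contains no $A_i$ with probability at most $\exp(-E^2/D)$.

Suppose that a protocol uses at most $Q-1$ bits. Let $r=N^4$, so that $m=4r$, and let $\theta=N^{-8}$. Note that $|S^\circ|\le N^2$ and $|\Sigma|\le2N$.

We walk down the protocol tree. We keep sets $\mathcal A$ of pointer vectors and $\mathcal Y$ of tables that are consistent with the transcript. We also keep a set $J\subseteq S^\circ$ of states that have been put to the adversary of Lem. 2; the other states of $S^\circ$ are *free*. Call $\mathcal A$ *$\rho$-spread* if, for every set $I$ of free states, each value of $\alpha_I$ is taken by at most a fraction $\rho^{-|I|}$ of $\mathcal A$. After $k$ bits we maintain:

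1. For $s\in J$, the pointer $\alpha_s$ is constant on $\mathcal A$, and $y(s,\alpha_s)$ is the adversary's answer for all $y\in\mathcal Y$.
2. $\mathcal A$ is $r$-spread.
3. $\mathcal A$ has density at least $4^{-k}r^{-|J|}$ among all pointer vectors, and $\mathcal Y$ has density at least $2^{-k}\theta^{|J|}$ among all tables.

By 1, the density of $\mathcal A$ is at most $(4r)^{-|J|}$. With 3, this gives $|J|\le k$. In particular, $\mathcal Y$ always has density at least $N^{-9Q}$, also after one further halving.

A *pattern* consists of a nonempty set $I$ of free states with a pointer and a value for each. A table *matches* it if it has these values in these cells. The pattern is *poor* if fewer than $\theta^{|I|}|\mathcal Y|$ tables in $\mathcal Y$ match it. A vector $\alpha$ is *rich* if no pattern that takes its pointers from $\alpha$ is poor.

*Claim. If $\mathcal A$ satisfies 1 and is $(r/2)$-spread, and $\mathcal Y$ has density at least $N^{-9Q}$, then at least half of $\mathcal A$ is rich.*

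There are at most $(8N^7)^j$ patterns of size $j$. So at most a fraction $\sum_{j\ge1}(8/N)^j\le1/3$ of $\mathcal Y$ matches a poor pattern. Let $\mathcal Y_0$ be the rest of $\mathcal Y$.

Suppose that the set $\mathcal A_0$ of vectors that are not rich makes up more than half of $\mathcal A$. Then it is $(r/4)$-spread. For each $\alpha\in\mathcal A_0$, pick a poor pattern and extend it to all free states, using the pointers of $\alpha$ and arbitrary values. No table in $\mathcal Y_0$ matches any of these extended patterns.

We bound the probability that a uniformly random table matches none of them. This probability does not decrease if we change all values demanded of one cell to $0$. Indeed, condition on the other cells. Either a pattern is already matched, or this cell must avoid a set of values. The change keeps that set empty or replaces it by $\{0\}$. Treating the cells one by one, we may assume that all demanded values are $0$.

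Apply Janson's inequality with $p=1/|\Sigma|$ to the sets $\{(s,\alpha_s)\mid s\text{ free}\}$ for $\alpha\in\mathcal A_0$. By spreadness, two independent random members of $\mathcal A_0$ share exactly $j$ cells with probability at most $(4N^2/r)^j$. Therefore

$$\frac{D}{E^2}\ \le\ \sum_{j\ge1}\Big(\frac{4N^2}{rp}\Big)^j\ \le\ \sum_{j\ge1}\Big(\frac8N\Big)^j\ \le\ \frac{16}{N}.$$

So $\mathcal Y_0$ has density at most $e^{-N/16}$. For large $n$, this is less than $\frac23N^{-9\sqrt N}$, a contradiction. This proves the claim.

*One step.* Choose the next bit so that at least half of the speaker's set remains. Then $\mathcal A$ is $(r/2)$-spread. By the claim, we can restrict $\mathcal A$ to its rich vectors and lose at most another half.

Choose an inclusion-maximal set $I$ of free states such that some value of $\alpha_I$ is taken by at least a fraction $r^{-|I|}$ of $\mathcal A$. The empty set qualifies, so $I$ exists. Restrict $\mathcal A$ to this value and add $I$ to $J$. By maximality, $\mathcal A$ is $r$-spread again. Its density bound holds, so $|J|\le k+1$.

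Ask the adversary for the values on $I$, and restrict $\mathcal Y$ to the tables that match them. By richness, at least a fraction $\theta^{|I|}$ remains. Conditions 1–3 are restored.

*The leaf.* The transcript names a state $s$. At most $Q-1$ queries have been made, so we may also query $s$ if it lies in $S^\circ$. Lem. 2 yields a candidate $z$ that agrees with the answers on $J$ and has no violation at $s$.

By the claim, some $\alpha\in\mathcal A$ is rich. Hence some $y\in\mathcal Y$ satisfies $y(u,\alpha_u)=z(u)$ for all free $u$, and by 1 for all $u\in J$ as well. The protocol errs on the input $(y,\alpha)$. ∎
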